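# Direct-Channel Beamforming and the Exact Spatial Reuse Exponent in Planar Line-of-Sight mmWave Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed mmWave protocols often choose each transmit beam from the direct channel alone. We compare this rule with the global optimum of the non-convex joint power allocation and beamforming problem. The setting is a planar, far-field line-of-sight network with front-facing uniform linear arrays of $K$ transmit and $L$ receive elements, path loss with absorption, a fixed SINR target, and interference treated as noise. First, for every placement, any set of links that optimal coordination can serve at once can be served by matched filters in a number of slots equal to $\max\{K/L,L/K\}$ times a polylogarithmic factor. This factor depends only on the array size, the power budget and the spread of link lengths. Each link uses twice its interference-free power. Second, for links of a fixed length scale, $K\ge L$ and a power budget polynomial in $K$, the largest density of simultaneous links is $K^{3/2+o(1)}L^{1/2}$. For polynomially unequal arrays, this exceeds the order $KL$ given by the classical beamwidth argument. The upper bound holds for all beamformers and powers within the budget. The exponent is attained on a suitable placement by direct-channel beams with a fixed taper.

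## I. Introduction

Millimeter wave (mmWave) backhaul relies on antenna arrays both to overcome path loss and to let many links share a band. A central controller that knows every channel can choose all powers and beamformers jointly. This requires estimating all cross channels and solving a non-convex problem. It is much cheaper to point each beam at its own receiver and adapt only the powers and receive filters.

Wang and Leshem [1] developed the cheaper approach through monotonic generalized Nash games. Their analysis of it takes the transmit beamformers as given. Their simulations indicate that transmit filters matched to the direct channel perform as well as several coordinated schemes. Those schemes are not known to be globally optimal, so the value of full coordination was left open.

We study this value in Line-of-Sight (LoS) networks through two questions. The first is how much optimal coordination can gain over matched filters in a given network. We bound the gain for every planar geometry, and the bound is polylogarithmic when the transmit and receive arrays have comparable sizes. The second is how many links per unit area the arrays can support at all. We determine the exponent of this density and show that direct-channel beams attain it.

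### A. Related Works and Contribution

With fixed transmit beamformers, distributed iterations find the optimal powers and receive filters [2], [3]. Joint transceiver design is NP-hard for general channels [4]. Guarantees valid for every geometry are known for single-antenna scheduling with power control, e.g., [5]. Analyses of mmWave interference and scheduling usually fix the beam pattern, and either draw the network at random or neglect interference [6]–[8].

Following Gupta and Kumar [9], Yi, Pei and Kalyanaraman [10] studied optimally placed networks with directional antennas. By scaling the interference area with the beamwidths, they obtained a transport capacity gain inversely proportional to the geometric mean of the two beamwidths. This corresponds to a link density of order $KL$. More general patterns were considered in [11], [12]. To our knowledge, no matching bounds were available for the optimal density when placements, powers and array weights are all free.

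Our second question is connected to the minimal distance problem in discrete geometry. Given points in a square and one line through each, that problem asks how far every point can be from all the other lines. Cohen, Pohoata and Zakharov [13] proved an upper bound, and Pohoata [14] showed that its exponent is sharp. Both works are essential inputs here. However, the minimal distance bound does not directly bound a beamforming network. A station with spare power can place nulls inside its main lobe, so feasible links need not be a beamwidth apart.

Let $K_+=\max\{K,L\}$ and $K_-=\min\{K,L\}$. Under the model of Section II, our contributions are the following.

1. Every set of links that is feasible with normalized power budget $\Lambda$ and length ratio $\Delta$ can be served by matched filters in $O\big((K_+/K_-)\log(2K)\log^2(2\Delta)\log^5\Lambda\big)$ slots (Theorem 1). The bound is independent of the number of links.
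2. For link lengths in $[1/2,1]$, tapered direct-channel beams support a density of order $K_+^{3/2-\varepsilon}K_-^{1/2}$ on a placement built from [14] (Theorem 2).
3. For the same lengths, no choice of placement, beamformers and powers exceeds the order $\Lambda^\varepsilon K_+^{3/2+\varepsilon}K_-^{1/2}$ (Theorem 3). Thus null steering at both ends, with any polynomial power budget, cannot raise the exponent.

Section II gives the model. Section III treats matched filters, and Section IV treats the optimal density. Section V lists what remains open.

## II. Network Model and Problem Formulation

### A. Network Model

Link $n$ joins a Serving Station (SS) at $\mathbf t_n\in\mathbb R^2$ to a Destination Station (DS) at $\mathbf r_n\in\mathbb R^2$. Let $d_{i,n}>0$ and $\theta_{i,n}$ be the length and direction of $\mathbf r_n-\mathbf t_i$, and put $\theta_n=\theta_{n,n}$. All link lengths $d_{n,n}$ are at most 1. The path gain is
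$$g(d)=d^{-\alpha}e^{-\kappa d},\qquad \alpha\ge2,\quad\kappa>0.$$
Appendix B discusses $\kappa=0$.

Each SS has a half-wavelength uniform linear array of $K$ elements that radiates into its front half-plane. If its broadside direction is $\phi_i$, the response $\mathbf a_{\mathrm t,i}(\theta)$ has entries $e^{\mathrm j\pi k\sin(\theta-\phi_i)}$, $0\le k<K$, for $|\theta-\phi_i|\le\pi/2$. It is zero otherwise. The response $\mathbf a_{\mathrm r,n}(\theta)$ of DS $n$ to a wave travelling in direction $\theta$ is defined likewise, with $L$ elements. Orientations are arbitrary, provided each link lies within $\pi/3$ of broadside at both ends.

Up to a phase that does not affect the SINR, the channel is
$$\mathbf H_{i,n}=\sqrt{g(d_{i,n})}\,\mathbf a_{\mathrm r,n}(\theta_{i,n})\,\mathbf a_{\mathrm t,i}(\theta_{i,n})^{\mathrm H}.$$
This is a single-path version of the geometric model in [1].

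Link $n$ uses power $P_n$, a unit precoder $\mathbf w_n$ and a unit receive filter $\mathbf u_n$. With noise variance $\sigma^2$, define
$$f_i(\theta)=\frac{\mathbf a_{\mathrm t,i}(\theta)^{\mathrm H}\mathbf w_i}{\sqrt K},\qquad h_n(\theta)=\frac{\mathbf u_n^{\mathrm H}\mathbf a_{\mathrm r,n}(\theta)}{\sqrt L},\qquad p_n=\frac{P_nKL\,g(d_{n,n})}{\sigma^2}.$$
Then $|f_i|,|h_n|\le1$, and the Signal-to-Interference-plus-Noise Ratio (SINR) is
$$\gamma_n=\frac{p_n|f_n(\theta_n)h_n(\theta_n)|^2}{1+\sum_{i\ne n}p_i\frac{g(d_{i,n})}{g(d_{i,i})}|f_i(\theta_{i,n})h_n(\theta_{i,n})|^2}.\tag{1}$$

### B. Problem Formulation

Fix a target $\overline\gamma>0$ and let $\Lambda\ge\max\{2,2\overline\gamma\}$.

**Definition 1.** A finite set of links is *$\Lambda$-feasible* if some beamformers and powers $p_n\le\Lambda$ give $\gamma_n\ge\overline\gamma$ for all $n$. Let $N(S)$ be the largest size of a $\Lambda$-feasible set with lengths in $[1/2,1]$ and DSs in an $S\times S$ square. The *spatial reuse* is
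$$\rho(K,L,\Lambda)=\limsup_{S\to\infty}N(S)/S^2.$$

The beamformers in Definition 1 may depend on all channels. Every solution has $p_n\ge\overline\gamma$, which is the interference-free minimum.

We write $x\lesssim y$ for $x=O(y)$. Constants may depend on $\alpha,\kappa,\overline\gamma$ and on any displayed subscript.

### C. Local Form of the SINR Constraints

Fix a $\Lambda$-feasible set and a solution for it. Put $Q_i=p_i|f_i(\theta_i)|^2$, which lies in $[\overline\gamma,\Lambda]$.

**Definition 2.** A *cluster* at scale $\ell\le1$ is a subset of links with lengths in $[\ell/2,\ell]$ such that:

- the values $Q_i$ agree within a factor 2;
- after a rigid motion and a dilation by $1/\ell$, the DSs lie within $1/100$ of the origin, and the SSs lie within $1/100$ of a point $(-d_0,0)$ with $d_0\in[1/2,1]$.

The links with lengths in $[\ell/2,\ell]$ and an endpoint in a given disc of radius $O(\ell)$ split into $O(\log\Lambda)$ clusters.

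In the coordinates of a cluster, write $\mathbf r_n=(x_n,y_n)$ and $\mathbf t_i=(x_i',y_i')$. Let $m_{i,n}$ be the slope from $\mathbf t_i$ to $\mathbf r_n$, and put $m_n=m_{n,n}$. All these slopes have modulus below $1/20$. The vertical offset of DS $n$ from the line of link $i$ is
$$D_{i,n}=y_n-y_i-m_i(x_n-x_i),$$
and
$$m_{i,n}-m_i=\frac{D_{i,n}}{x_n-x_i'},\qquad \frac14\le x_n-x_i'\le2.\tag{2}$$

Normalize the patterns by
$$F_i(z)=\frac{f_i(\arctan(m_i+z))}{f_i(\theta_i)},\qquad G_n(z)=\frac{h_n(\arctan(m_n+z))}{h_n(\theta_n)}.$$
For real $|z|\le1/4$, these directions are in the front half-planes. The resulting exponential sums extend holomorphically to the complex disc $|z|\le1/4$. By (1), both denominators have squared modulus at least $\overline\gamma/\Lambda$. Hence
$$F_i(0)=G_n(0)=1,\qquad |F_i(z)|\lesssim\sqrt\Lambda\,e^{CK|z|},\qquad |G_n(z)|\lesssim\sqrt\Lambda\,e^{CL|z|}.\tag{3}$$

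Let $A_{i,n}=F_i(m_{i,n}-m_i)\,G_n(m_{i,n}-m_n)$. The SINR constraint gives
$$Q_n\ge\overline\gamma\sum_{i\ne n}Q_i\frac{g(d_{i,n})}{g(d_{i,i})}|A_{i,n}|^2,$$
where the sum is over the cluster. Within a cluster the path gains are comparable, and so are the $Q_i$. Therefore
$$\sum_{i,n\in Y}|A_{i,n}|^2\lesssim|Y|\quad\text{for every subset }Y\text{ of the cluster}.\tag{4}$$

Our bounds on clusters use only their geometry, (3) and (4). These properties are preserved by a half-turn that exchanges SSs with DSs, $F$ with $G$, and $K$ with $L$.

Finally, identify link $n$ with the point $(x_n,y_n,m_n)$. Following [13], a *box* $\mathcal R(\xi,\omega)$ is a set of the form
$$|x-x_0|\le\xi,\qquad |y-y_0-m_0(x-x_0)|\le\xi\omega,\qquad |m-m_0|\le\omega.$$
Dividing these three expressions by $\xi$, $\xi\omega$ and $\omega$ rescales the box to $[-1,1]^3$. This map divides offsets by $\xi\omega$ and takes boxes $\mathcal R(\xi\xi',\omega\omega')$ to boxes $\mathcal R(\xi',\omega')$. For $\xi',\omega'\le1$, the cube is covered by $O((\xi'\omega')^{-2})$ boxes $\mathcal R(\xi',\omega')$.

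## III. Direct-Channel Beamforming in an Arbitrary Network

We first show that no beamformers can separate many links that are closer than the resolution of the arrays. We then use this packing bound to control the interference of matched filters.

### A. A Packing Bound for All Beamformers

The proof combines two familiar ideas. Wave kernels have low rank on narrow beams [15], and matrices close to the identity have high rank [16].

**Lemma 1 (Packing).** *If $\xi\le1$, $\omega\le1/L$ and $\xi\omega\le1/K$, a box $\mathcal R(\xi,\omega)$ contains $O(\log^4\Lambda)$ links of a cluster.*

*Proof.* By subdividing, assume $\xi\le c$, $\omega\le c/L$ and $\xi\omega\le c/K$, with $c=1/200$. The DSs of the links in the box have the form
$$(x,y)=(x_0+\xi z_1,\;y_0+m_0\xi z_1+\xi\omega z_2),\qquad z_1,z_2\in[-1,1].$$
Let link $i$ be in the box, and allow complex $|z_1|,|z_2|\le2$. Then $|y-y_i-m_i(x-x_i)|\le6\xi\omega$ and $|x-x_i'|\ge1/4$. So the slope from $\mathbf t_i$ to $(x,y)$ differs from $m_i$ by at most $24\xi\omega$.

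By (3), $F_i$ evaluated at this difference is holomorphic in $(z_1,z_2)$ and is $O(\sqrt\Lambda)$. Truncate its Taylor series to degree less than $J$ in each variable. By Cauchy's estimates, the matrix $[F_i(m_{i,n}-m_i)]$ is entrywise within $O(\sqrt\Lambda\,2^{-J})$ of a matrix of rank at most $J^2$.

Similarly, the SSs have the form
$$x'=-d_0+z_1/100,\qquad y'=y_0+m_0(x'-x_0)+3\omega z_2,\qquad z_1,z_2\in[-1,1].$$
For complex $|z_1|,|z_2|\le2$, the slope from $(x',y')$ to $\mathbf r_n$ differs from $m_n$ by at most $36\omega$. The same approximation therefore holds for $[G_n(m_{i,n}-m_n)]$. Taking entrywise products, $A$ is within $O(\Lambda2^{-J})$ of a matrix $\tilde A$ of rank at most $J^4$.

Suppose the box contains $N_0=\lceil C_1J^4\rceil$ links, and restrict both matrices to them. Choose $J=\lceil C_2\log\Lambda\rceil$, with $C_2$ so large in terms of $C_1$ that the entrywise error is at most $1/(2N_0)$. Since $A$ has unit diagonal, $|\operatorname{tr}\tilde A|\ge N_0/2$. By (4), $\|\tilde A\|_F^2\lesssim N_0$. The inequality
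$$|\operatorname{tr}\tilde A|^2\le\operatorname{rank}(\tilde A)\,\|\tilde A\|_F^2$$
gives $N_0\le CJ^4$, with $C$ independent of $C_1$. Taking $C_1>C$ yields a contradiction. ∎

### B. Performance of Matched Filters

The matched filters are $\mathbf w_n=\mathbf a_{\mathrm t,n}(\theta_n)/\sqrt K$ and $\mathbf u_n=\mathbf a_{\mathrm r,n}(\theta_n)/\sqrt L$. For a rank-one direct channel, this $\mathbf w_n$ is the transmit rule of [1].

**Theorem 1 (Value of coordination).** *Every $\Lambda$-feasible set of links with lengths in $[1/\Delta,1]$ can be partitioned into $O(T)$ slots, where*
$$T=\frac{K_+}{K_-}\,\log(2K)\,\log^2(2\Delta)\,\log^5\Lambda,$$
*so that all links in each slot meet the target with matched filters and $p_n=2\overline\gamma$.*

*Proof.* There are $O(\log(2\Delta))$ dyadic length ranges. We treat one range $[\ell/2,\ell]$, with $1/\Delta\le\ell\le1$.

*Step 1: Packing of the SSs.* Fix a direction $\vartheta$. Call a rectangle a *tile* if its sides are $\ell K/K_+$ along $\vartheta$ and $\ell/K_+$ across it. Consider the links with SS in a given tile and $|\theta_i-\vartheta|\le1/K$. They split into $O(\log\Lambda)$ clusters. After exchanging SSs and DSs, those in one cluster lie in $O(1)$ boxes $\mathcal R(K/K_+,1/K)$. Lemma 1, with $K$ and $L$ exchanged, bounds the total number of these links by $O(\log^5\Lambda)$.

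*Step 2: Separating SSs from DSs.* Divide the plane into squares of side $\ell/10$. Classify each link by the two indices, modulo 30, of the square containing its SS. This gives 900 classes.

For links $i,n$ in one class, $\mathbf t_i-\mathbf t_n$ is within $\ell/4$ of the lattice $3\ell\mathbb Z^2$. The vector $\mathbf r_n-\mathbf t_n$ is at least $\ell/2$ from that lattice. Thus $d_{i,n}\ge\ell/4$. From now on we fix a class.

*Step 3: Total interference.* In the front half-plane, the quantity $v=\sin(\theta-\phi_i)-\sin(\theta_i-\phi_i)$ satisfies
$$|\theta-\theta_i|\lesssim|v|\le1+\sqrt3/2.\tag{5}$$
Summing the geometric series gives $|f_i(\theta)|\lesssim(1+K|\theta-\theta_i|)^{-1}$ for the matched filter. The same bound holds for $h_n$ with $L$ in place of $K$.

Fix $n$. For powers of two $r,\lambda,\mu\ge1$, let $N(r,\lambda,\mu)$ count the links $i$ with
$$d_{i,n}\le r\ell,\qquad|\theta_{i,n}-\theta_i|\le\lambda/K,\qquad|\theta_{i,n}-\theta_n|\le\mu/L.$$
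Only $\lambda\le2\pi K$ and $\mu\le2\pi L$ are needed. Let $\zeta_+$ and $\zeta_-$ be the larger and the smaller of $\lambda/K$ and $\mu/L$.

The directions $\theta_i$ of these links fall into $O(K\zeta_+)$ windows $|\theta_i-\vartheta|\le1/K$. Within one window, all the $\theta_{i,n}$ are within $O(\zeta_-)$ of each other and within $2\lambda/K$ of $\vartheta$. The SSs therefore lie in a strip of length $O(r\ell)$ and width $O(r\ell\zeta_-)$, whose axis is within $2\lambda/K$ of $\vartheta$.

A tile has area $\ell^2K/K_+^2$. Its extent is $O(\ell)$ along this strip and $O(\ell\lambda/K_+)$ across it. Comparing areas, the strip meets $O\big(r(r\zeta_-+\lambda/K_+)K_+^2/K\big)$ tiles of a tiling. By Step 1,
$$N(r,\lambda,\mu)\lesssim K_+^2\,r\zeta_+\Big(r\zeta_-+\frac\lambda{K_+}\Big)\log^5\Lambda\lesssim\frac{K_+}{K_-}\,r^2\lambda(\lambda+\mu)\log^5\Lambda.$$

Let $E_{i,n}$ be the $i$th term of the sum in (1), for matched filters and $p_i=2\overline\gamma$. Assign to $i$ the smallest admissible $r$, $\lambda$ and $\mu$. By Step 2, $d_{i,n}\ge r\ell/4$, so
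$$E_{i,n}\lesssim r^{-2}e^{-\kappa r\ell/4}\lambda^{-2}\mu^{-2}.$$
Over powers of two, $\sum_re^{-\kappa r\ell/4}\lesssim\log(2\Delta)$ and $\sum_{\lambda,\mu}(\mu^{-2}+\lambda^{-1}\mu^{-1})\lesssim\log(2K)$. Hence, for a sufficiently large $C$ that also makes $E\ge1$,
$$\sum_{i\ne n}E_{i,n}<E:=C\,\frac{K_+}{K_-}\log(2K)\log(2\Delta)\log^5\Lambda.\tag{6}$$

*Step 4: Forming the slots.* We use a known weighted coloring argument (cf. [17]). Increase the entries $E_{i,n}$ and add a diagonal, so that all entries are positive and $\sum_iE_{i,n}=E$ for every $n$. The Perron–Frobenius theorem gives weights $\pi_n>0$ with $\sum_n\pi_nE_{i,n}=E\pi_i$.

Color the links with $\lceil2E\rceil$ colors so as to minimize the sum of $\pi_nE_{i,n}$ over distinct pairs $i\sim n$ of equal color. Recoloring $n$ cannot decrease this sum, so
$$\sum_{i\sim n}(\pi_nE_{i,n}+\pi_iE_{n,i})\le\frac{2E\pi_n}{\lceil2E\rceil}\le\pi_n.$$
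The interference term in (1) is thus at most 1 within each color, and $\gamma_n\ge\overline\gamma$. Multiplying $\lceil2E\rceil$ by the numbers of classes and length ranges proves the theorem. ∎

Theorem 1 has two consequences for distributed operation.

**Corollary 1.** *Under the assumptions of Theorem 1, with matched transmit filters:*

*(a) In each slot, best-response power updates started from zero converge to a generalized Nash equilibrium with $\overline\gamma\le p_n\le2\overline\gamma$. This holds for matched and for MMSE receivers.*

*(b) Given a common clock and the parameters $\Lambda,\Delta$, there is a random access rule under which every link meets its target in an expected fraction $\Omega(1/T)$ of the time. Each link needs only its own position and direct channel.*

*Proof.* (a) The least power with which a link meets its target is a continuous, nondecreasing function of the other powers [2], [3]. By Theorem 1, it is at most $2\overline\gamma$ whenever the others are. The iterates therefore increase to a fixed point in the stated range.

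(b) Cycle through the length ranges and the classes of Step 2. In its turn, each link transmits independently with probability $1/(2E)$ and $p_n=2\overline\gamma$. By (6) and Markov's inequality, a transmission succeeds with probability at least $1/2$. ∎

## IV. The Spatial Reuse Exponent

### A. Achievability with Direct-Channel Beams

The next lemma is due to Pohoata [14]. We recall his construction in our coordinates.

**Lemma 2 ([14]).** *For $\varepsilon>0$ and $R\ge1$, there is a set of $\gtrsim_\varepsilon R^{3/2-\varepsilon}$ points $(x_n,y_n,m_n)\in[-1,1]^3$ with $|D_{i,n}|\ge1/R$ for all $i\ne n$.*

*Proof.* Fix a totally real subfield of $\mathbb R$ of finite degree $\nu\ge\max\{2,1/\varepsilon\}$. Define $U$ by $(6U^2)^\nu=R$. If $U<1$, one point suffices.

Otherwise, let $z$ range over the algebraic integers of the field with all conjugates in $[-U,U]$. Let $v$ range over those with trace zero and all conjugates in $[-U^2,U^2]$. Counting lattice points gives $\gtrsim_\varepsilon U^\nu U^{2(\nu-1)}\gtrsim_\varepsilon R^{3/2-1/\nu}$ pairs. Take the points
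$$\big(z/U,\ (z^2+v)/(2U^2),\ z/U\big).$$
The offset between two of them is $\big((z'-z)^2+v'-v\big)/(2U^2)$.

If $z\ne z'$, the numerator has positive trace. If $z=z'$, it equals $v'-v\ne0$. It is therefore a nonzero algebraic integer, and its conjugates have modulus at most $6U^2$. Its norm has modulus at least 1, so its own modulus is at least $(6U^2)^{1-\nu}$. ∎

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals 1 on $[1/20,19/20]$. The *tapered beam* multiplies entry $k$ of the matched precoder by $\chi_k=\chi((k+\frac12)/K)$ and renormalizes. At least $4K/5$ of the $\chi_k$ equal 1, and $\sum\chi_k^2\le\sum\chi_k$. Together with (5) and $q$ summations by parts, this gives
$$|f_i(\theta_i)|^2\ge\tfrac45,\qquad|f_i(\theta)|\lesssim_q(1+K|\theta-\theta_i|)^{-q}\quad\text{for every integer }q\ge1.\tag{7}$$
The tapered receive filter satisfies the same bounds with $L$ in place of $K$.

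**Theorem 2 (Achievability).** *For every $\varepsilon>0$,*
$$\rho(K,L,\Lambda)\gtrsim_\varepsilon K_+^{3/2-\varepsilon}K_-^{1/2}.$$
*This density is attained with tapered beams and $p_n=2\overline\gamma$.*

*Proof.* We take $K\ge L$. The other case follows by reversing the links of the construction. Assume $\varepsilon<1/2$ and that $K$ is large in terms of $\varepsilon$, since widely spaced single links suffice for bounded $K$. Put
$$\lambda=K^\varepsilon,\qquad L'=\max\{L,\lambda\},\qquad\omega=\frac{\lambda}{100L'},\qquad R=\frac K{L'}.$$
For integers $0\le j,k<L'/\lambda$, place a rescaled copy of the set in Lemma 2 in the box $\mathcal R(1/10,\omega)$ centered at $(0,5k\omega,5j\omega)$.

Each resulting point $(x,y,m)$ defines a link. Its DS is at $(x,y)$. Its SS is on the line of slope $m$ through the DS, at abscissa $-3/4$. Both arrays are broadside to the link. All distances $d_{i,n}$ lie in $[1/2,1]$, all slopes $m_{i,n}$ have modulus below $1/2$, and (2) holds. The number of links in this group is
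$$N_0\gtrsim_\varepsilon(L'/\lambda)^2(K/L')^{3/2-\varepsilon}\ge K^{3/2-3\varepsilon}L^{1/2}.$$
Discard links if necessary so that $N_0\le K^{3/2}L^{1/2}$.

For distinct links $i,n$ there are three cases.

- If they are in the same box, then $|D_{i,n}|\ge\omega/(10R)=\lambda/(1000K)$.
- If their boxes have the same $j$ and different $k$, then $|D_{i,n}|\ge4\omega\gtrsim\lambda/K$.
- If their boxes have different $j$, then $L'=L$ and $|m_i-m_n|\ge3\omega\gtrsim\lambda/L$.

In every case, $|\theta_{i,n}-\theta_i|\gtrsim\lambda/K$ or $|\theta_{i,n}-\theta_n|\gtrsim\lambda/L$. By (7) with $q=\lceil2/\varepsilon\rceil$, the interference within the group is $O_\varepsilon(K^2\lambda^{-2q})\le1/8$.

Repeat the group on a square grid of spacing $C\log K$. For large $C$, absorption makes the interference from all other groups at most $1/8$. Hence
$$\gamma_n\ge\frac{2\overline\gamma\,(4/5)^2}{1+1/4}>\overline\gamma.$$
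The density is of order $N_0/\log^2K$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

### B. Converse for Arbitrary Powers and Beamformers

We use the following theorem of Cohen, Pohoata and Zakharov. It is [13, Theorem 1.9] with equal exponents. The smoothed incidence count used there is at most the count below.

**Lemma 3 ([13]).** *Let $\beta\in(3/2,2]$ and $\varepsilon'>0$. There are $\eta,\delta_0>0$ such that the following holds for $\delta<\delta_0$. Suppose $Y\subset[-1,1]^3$ is $\delta$-separated and*
$$|Y\cap\mathcal R(\xi,\omega)|\le\delta^{-\eta}(\xi\omega)^\beta|Y|$$
*for all boxes with $\xi,\omega\le1$ and $\xi\omega\ge\delta$. Then at least $\delta^{1+\varepsilon'}|Y|^2$ pairs $(i,n)\in Y^2$ satisfy $|D_{i,n}|\le\delta$.*

We also need a version of the high–low inequality of Roth and of Guth, Solomon and Wang (see [13, Theorem 1.7] and [18]). Ours allows an arbitrary test function and is proved in Appendix A.

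**Lemma 4.** *Let $\psi$ be real, smooth and compactly supported, with $\int\psi=0$, and let $0<s\le1$. Let $\mathcal P$ be a finite multiset of points in $[-1,1]^2$, and $\mathcal L$ a finite multiset of pairs $(m,c)$ with $|m|\le1$. If every square of side $s$ contains at most $M$ elements of each multiset, then*
$$\Big|\sum_{(x,y)\in\mathcal P}\ \sum_{(m,c)\in\mathcal L}\psi\Big(\frac{y-mx-c}{s}\Big)\Big|\lesssim_\psi M s^{-1/2}\sqrt{|\mathcal P||\mathcal L|}.$$

Lemma 3 places many DSs inside the main lobes of other links. This alone is no contradiction, because either end may null the interference. The proof below shows that these DSs cannot all sit at transmit nulls, and that the receivers can null only a small share of the rest.

**Theorem 3 (Converse).** *For every $\varepsilon>0$, a $\Lambda$-feasible set with lengths in $[1/2,1]$ has $O_\varepsilon(\Lambda^\varepsilon K_+^{3/2+\varepsilon}K_-^{1/2})$ DSs in any unit square. In particular,*
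$$\rho(K,L,\Lambda)\lesssim_\varepsilon\Lambda^\varepsilon K_+^{3/2+\varepsilon}K_-^{1/2}.$$

*Proof.* The links in question form $O(\log\Lambda)$ clusters at scale 1. Fix one cluster, and assume $K\ge L$ by symmetry. Let $\varepsilon<1/2$, allow all constants to depend on $\varepsilon$, and put
$$\beta=\tfrac32+\varepsilon,\qquad Z=\Lambda K,\qquad\omega_*=\frac{Z^{-\varepsilon}}{100L},\qquad\delta_*=\frac{Z^{-\varepsilon}}{100K},\qquad J=\lceil5/\varepsilon\rceil.$$
Let $B=C\log^4\Lambda\ge2$ be the bound in Lemma 1.

Cover the cluster by $O(Z^{2\varepsilon}L^2)$ boxes $\mathcal R(1,\omega_*)$, and let $X$ be the set of links in one of them. We will show that
$$|X|\lesssim B^{O(1)}(K/L)^\beta.\tag{8}$$
Summing over boxes and clusters then gives the theorem, with $3\varepsilon$ in place of $\varepsilon$.

*Step 1: Patterns of bounded degree.* Let $\tilde F_i$ and $\tilde G_n$ be the Taylor polynomials of degree $J$ of $F_i$ and $G_n$ at zero. If $i,n\in X$ and $|D_{i,n}|\le\delta_*$, then (2) gives
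$$|m_{i,n}-m_i|\le4\delta_*,\qquad|m_{i,n}-m_n|\le6\omega_*.$$
Apply (3) and Cauchy's estimates on discs of radii $1/(4K)$ and $1/(4L)$. Replacing both patterns by their polynomials changes $A_{i,n}$ by $O(\Lambda Z^{-\varepsilon J})=O(Z^{-4})$. Lemma 1 gives $|X|\lesssim B(K/L)^2\lesssim Z^3$. Thus (4) implies, for all $Y\subset X$,
$$\sum_{\substack{i,n\in Y\\|D_{i,n}|\le\delta_*}}\big|\tilde F_i(m_{i,n}-m_i)\,\tilde G_n(m_{i,n}-m_n)\big|^2\lesssim|Y|.\tag{9}$$

*Step 2: A band without transmit nulls.* The $J+1$ intervals $[b\delta_*/4,\,16b\delta_*]$, for $b\in\{100^{-1},\dots,100^{-J-1}\}$, are disjoint. For each $i$, one of them contains the modulus of no root of $\tilde F_i$. At the cost of a factor $J+1$ in $|X|$, assume that the same $b$ works for all $i\in X$.

Write $\tilde F_i(z)=\prod_k(1-z/z_k)$. For $z\in[b\delta_*/2,\,8b\delta_*]$, every factor has modulus at least $1/2$. By (2),
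$$D_{i,n}\in[b\delta_*,2b\delta_*]\quad\Longrightarrow\quad|\tilde F_i(m_{i,n}-m_i)|\ge2^{-J}.\tag{10}$$

*Step 3: Passing to a regular subset.* We use the rescaling device of [13]. Among all boxes $\mathcal R(\xi,\omega)$ with $\xi\le1$, $\omega\le\omega_*$ and $\xi\omega\ge\delta_*$, choose one for which $|X\cap\mathcal R|/(\xi\omega)^\beta$ is at least half the supremum. Put $Y=X\cap\mathcal R$ and $\delta=\delta_*/(\xi\omega)\le1$. Comparison with the original box gives
$$|X|\le2(K/L)^\beta\delta^\beta|Y|.$$
It therefore suffices to prove
$$|Y|\lesssim B^{O(1)}\delta^{-\beta}.\tag{11}$$

Rescale $\mathcal R$ to the cube and denote rescaled quantities by hats. In particular, $\hat D_{i,n}/\delta=D_{i,n}/\delta_*$. By the choice of $\mathcal R$, in the new coordinates
$$|Y\cap\mathcal R(\xi',\omega')|\le2(\xi'\omega')^\beta|Y|\qquad(\xi',\omega'\le1,\ \ \xi'\omega'\ge\delta).\tag{12}$$

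By Lemma 1, each rescaled box $\mathcal R(1,\delta)$ contains at most $B$ links. Hence $|Y|\lesssim B\delta^{-2}$, and each ball of radius $\delta$ contains $O(B)$ links of $Y$. A maximal $\delta$-separated subset $Y'$ therefore has $|Y'|\ge|Y|/(C_0B)$ for some constant $C_0$.

Put $\varepsilon'=\varepsilon/(32J)$. Take $\eta$ from Lemma 3, decreased if necessary so that $\eta\le\varepsilon'/2$. If $\delta$ exceeds a fixed small constant, or if $\delta^{-\eta}<2C_0B$, then $|Y|\lesssim B\delta^{-2}\lesssim B^{1+2/\eta}$ and (11) holds.

We may thus assume that $\delta$ is sufficiently small and that $\delta^{-\eta}\ge2C_0B$. By (12), Lemma 3 applies to $Y'$. Since $|Y'|\ge\delta^\eta|Y|$, it gives
$$\#\{(i,n)\in Y^2:|\hat D_{i,n}|\le\delta\}\ge\delta^{1+2\varepsilon'}|Y|^2.\tag{13}$$

*Step 4: Many pairs fall in the band.* Links whose DSs lie in a square of side $s$ belong to one box $\mathcal R(s,1)$. Links whose slope–intercept pairs lie in such a square belong to one box $\mathcal R(1,s)$. By (12), Lemma 4 applies with $M=2s^\beta|Y|$. Thus, for $Y_1,Y_2\subset Y$, $\delta\le s\le1$ and $\int\psi=0$,
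$$\frac1s\Big|\sum_{i\in Y_1,\,n\in Y_2}\psi(\hat D_{i,n}/s)\Big|\lesssim_\psi s^\varepsilon|Y|\sqrt{|Y_1||Y_2|}.\tag{14}$$

Fix a smooth $\psi_1\ge0$ that is supported in $[-2,2]$ and is at least 1 on $[-1,1]$. Fix a smooth $\psi_2\ge0$ supported in $[b,2b]$, with the same integral. Apply (14) to $\psi_1-\psi_2$ with $s=\delta$. Together with (13), this gives
$$\sum_{i,n\in Y}\psi_2(\hat D_{i,n}/\delta)\ge\big(\delta^{1+2\varepsilon'}-C\delta^{1+\varepsilon}\big)|Y|^2.$$
Since $2\varepsilon'<\varepsilon$ and $\delta$ is small,
$$\#\{(i,n)\in Y^2:D_{i,n}\in[b\delta_*,2b\delta_*]\}\gtrsim\delta^{1+2\varepsilon'}|Y|^2.\tag{15}$$

*Step 5: Few pairs are nulled by the receivers.* Choose $\tau$ such that $\tau/\delta$ is a power of two and $\frac12\delta^{1/(8J)}<\tau\le\delta^{1/(8J)}$. Let $z_{n,k}$ be the roots of $z\mapsto\tilde G_n(\omega z)$. Call the pair $(i,n)$ *nulled* if
$$|\hat m_i-\hat m_n-\operatorname{Re}z_{n,k}|<\tau\quad\text{for some }k.$$

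Cover $[-1,1]$ by disjoint intervals $I$ of length $\tau$. Let $Y_I$ consist of the links $i\in Y$ with $\hat m_i\in I$. Let $Y^I$ consist of the links $n\in Y$ for which some $\hat m_n+\operatorname{Re}z_{n,k}$ is at distance less than $\tau$ from $I$. Every nulled pair lies in some $Y_I\times Y^I$, and
$$\sum_I|Y_I|=|Y|,\qquad\sum_I|Y^I|\le3J|Y|.$$

Apply (14) to $\psi(t)=\psi_1(t)-\frac12\psi_1(t/2)$ at the scales $s=\delta,2\delta,\dots,\tau/2$. The sums telescope, and we obtain
$$\frac1\delta\sum_{Y_I\times Y^I}\psi_1(\hat D_{i,n}/\delta)\le\frac1\tau\sum_{Y_I\times Y^I}\psi_1(\hat D_{i,n}/\tau)+C\tau^\varepsilon|Y|\sqrt{|Y_I||Y^I|}.$$
Lines with slope in $I$ that pass within $2\tau$ of a given point occupy $O(1)$ squares of side $\tau$ in the slope–intercept plane. By (12), the first term on the right is $O(\tau^{\beta-1}|Y||Y^I|)$.

Now sum over $I$ and use the Cauchy–Schwarz inequality. The number of nulled pairs with $|\hat D_{i,n}|\le\delta$ is
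$$\lesssim\delta\,(\tau^{\beta-1}+\tau^\varepsilon)|Y|^2\lesssim\delta^{1+4\varepsilon'}|Y|^2.$$
For small $\delta$, this is less than half the count in (15).

*Step 6: The remaining interference.* Take a pair counted in (15) that is not nulled, and put $z=(m_{i,n}-m_n)/\omega$. By (2),
$$|z-(\hat m_i-\hat m_n)|\le4\delta_*/\omega\le4\delta\le\tau/2.$$
Hence $|z|\le3$, and $|z-z_{n,k}|\ge\tau/2$ for all $k$. It follows that
$$\Big|1-\frac z{z_{n,k}}\Big|\ge\frac{|z-z_{n,k}|}{3+|z-z_{n,k}|}\ge\frac\tau7,$$
and so $|\tilde G_n(m_{i,n}-m_n)|\ge(\tau/7)^J$.

By (10), each such pair contributes $\gtrsim\tau^{2J}\gtrsim\delta^{1/4}$ to the left side of (9). Therefore $\delta^{5/4+2\varepsilon'}|Y|^2\lesssim|Y|$. Since $5/4+2\varepsilon'<\beta$, this proves (11), and hence (8). ∎

Theorems 2 and 3 together determine the exponent.

**Corollary 2.** *If $\max\{2,2\overline\gamma\}\le\Lambda\le K_+^{O(1)}$, then as $K_+\to\infty$, uniformly in $K_-$,*
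$$\rho(K,L,\Lambda)=K_+^{3/2+o(1)}K_-^{1/2}.$$
*Tapered direct-channel beams at twice the interference-free power attain this exponent.*

**Remark 1.** For equal arrays, Corollary 2 confirms the classical exponent of $KL$ against all beamformers. With single-antenna receivers, it gives $K^{3/2+o(1)}$ links per unit area instead of $K$. This polynomial gain comes from the placement of the links and needs no cross-channel knowledge in the beams.

The result is asymptotic, and we make no claim that the construction helps at current array sizes. Also, the far-field model requires the wavelength to shrink as the arrays grow. The converse does not cover coding schemes such as interference alignment over time or frequency [19].

## V. Conclusion

For planar far-field LoS networks with absorption, we compared direct-channel beamforming with the global optimum of joint power allocation and beamforming. With comparable arrays, matched filters lose at most a polylogarithmic factor in airtime on every geometry, while using twice the minimum transmit power. This gives a worst-case counterpart, in the LoS setting, to the observation of [1]. For links of a fixed length scale and polynomial power budgets, the optimal density is $K_+^{3/2+o(1)}K_-^{1/2}$, and tapered direct-channel beams attain its exponent.

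We do not know whether a power of $K_+/K_-$ is necessary in Theorem 1. The exact exponent without absorption, the effect of multipath, and the three-dimensional case also remain open.

## Appendix A: Proof of Lemma 4

Put $W(x,y)=\sum_{(m,c)\in\mathcal L}\psi((y-mx-c)/s)$. Since $\psi$ is the derivative of a compactly supported function, its autocorrelation equals $\Psi''$ for a smooth, compactly supported $\Psi$. Let $\chi_0\ge0$ be smooth, supported in $[-3,3]$ and equal to 1 on $[-2,2]$. Integrating in $y$ gives
$$\iint\chi_0(x)W^2\,dx\,dy=s\sum_{(m,c),(m',c')}\int\chi_0(x)\,\Psi''\Big(\frac{(m-m')x+c-c'}{s}\Big)dx.$$

An integral on the right vanishes unless $|c-c'|\lesssim s+|m-m'|$. It is always $O(1)$. When $|m-m'|\ge s$, two integrations by parts show that it is $O((s/|m-m'|)^3)$.

For fixed $(m,c)$ and an integer $j\ge0$, at most $O((j+1)M)$ contributing pairs $(m',c')$ satisfy $j\le|m-m'|/s<j+1$. Summing over $j$,
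$$\iint\chi_0W^2\lesssim sM|\mathcal L|.$$
The same bound holds for $s\partial_xW$, $s\partial_yW$ and $s^2\partial_x\partial_yW$. These have the same form, with derivatives of $\psi$ and bounded weights.

Applying the one-dimensional Sobolev inequality in each variable, on a square of side $s$ we have
$$\sup W^2\lesssim s^{-2}\iint\big(W^2+|s\partial_xW|^2+|s\partial_yW|^2+|s^2\partial_x\partial_yW|^2\big).$$
Sum this over the squares of a grid that meet $[-1,1]^2$. Each contains at most $M$ points, so $\sum_{\mathcal P}W^2\lesssim M^2|\mathcal L|/s$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B: Spatial Reuse Without Absorption

The gain over $KL$ persists under pure power-law loss, although our bounds then no longer match.

**Corollary 3.** *If $\kappa=0$ and $\alpha>2$, then for every $\varepsilon>0$,*
$$K_+^{-\varepsilon}\Big(\frac{K_+}{K_-}\Big)^{1/2-1/\alpha}\lesssim_\varepsilon\frac{\rho(K,L,\Lambda)}{KL}\lesssim_\varepsilon(\Lambda K_+)^\varepsilon\Big(\frac{K_+}{K_-}\Big)^{1/2}.$$

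*Proof.* The proof of Theorem 3 does not use $\kappa>0$.

For the lower bound, widely spaced single links suffice when $K_+$ is bounded. Otherwise take the group of $N_0\le K_+^{3/2}K_-^{1/2}$ links from Theorem 2. Place copies on a grid of spacing $s=C(K_+/K_-)^{1/(2\alpha)}$, and rotate each about its grid point by an independent uniform angle.

Consider links $i,n$ in different copies. The map from their two rotation angles to $(\theta_i-\theta_{i,n},\,\theta_n-\theta_{i,n})$ has derivative $\mathbf I+O(1/s)$. For large $C$ it is a diffeomorphism of the torus, so these two angles have a bounded joint density. By (7),
$$\mathbb E\,|f_i(\theta_{i,n})h_n(\theta_{i,n})|^2\lesssim\frac1{KL}.$$
As $\alpha>2$, the expected interference from all other copies is $O(N_0s^{-\alpha}/(KL))$. This is at most $1/16$ for large $C$.

By Markov's inequality, for some choice of rotations at least half of the links receive at most $1/8$ from other copies. Delete the remaining links. The result is feasible, and its density is $\gtrsim N_0/s^2$. This is the claimed bound after adjusting $\varepsilon$. ∎
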